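\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}
\newcommand{\ub}{\overline{u}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Qad}{\mathcal{Q}_{ad}}
\newcommand{\QM}{\mathcal{Q}_{\mathcal{M}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{center}
\bf BAIRE-GENERIC IDENTIFIABILITY OF A DIFFUSION MATRIX\\
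WITH PRESCRIBED EIGENVALUE BOUNDS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

{\small {\bf Abstract:} We ask when $N$ solutions of an elliptic Dirichlet problem determine a measurable symmetric {\it diffusion matrix} with eigenvalues in a given interval $[\ql,\qu]$. The bounded domain in $\R^d$, $d\ge2$, and the $N$ linearly independent sources are arbitrary and fixed. If $2N<d$, the matrix is never unique. If $2N\ge d$, then at a Baire-generic point of the set of attainable data the matrix is unique and depends continuously on the data in $L^2$. In this sense one observation suffices in the plane and two suffice in space. For a Baire-generic matrix, either in the admissible set or in a class of polycrystals attaining both bounds, we show that the fluxes are determined for every $N$, and we describe all solutions. This gives sharp conditions on $N$ under which the convex energy functional method of Hinze and Quyen generically converges to the true matrix. It is essential that the bounds can be attained: one observation never determines the flux of a matrix which stays uniformly away from them.}

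\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set, and fix linearly independent sources $f_1,\dots,f_N\in L^2(\Omega)$. Suppose that the solutions of
\begin{align}
-\divv(Q\nabla u_i)&=f_i \mbox{ in }\Omega,\label{pde}\\
u_i&=0 \mbox{ on }\partial\Omega,\qquad i=1,\dots,N,\label{bc}
\end{align}
are observed in $\Omega$. All that is known about the symmetric matrix $Q(x)$ is that its eigenvalues lie between two constants $0<\ql<\qu$.

For $N=1$, Hinze and Quyen \cite{HQ} reconstruct $Q$ by minimizing a convex energy functional with a Tikhonov term. They prove that their finite element solutions converge to the admissible matrix $Q^\dag$ of least $L^2$-norm which reproduces the data. Deckelnick and Hinze \cite{DH11,DH12} had analyzed a least squares method with the same target. These results leave a question open: {\it when is $Q^\dag$ the matrix that produced the data, and when is it the only solution?} There are $N$ equations for $d(d+1)/2$ unknown functions, so for small $N$ one expects this to happen only exceptionally.

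The uniqueness results known to us agree with that count. One observation is used for a scalar coefficient, see \cite{BN,BCDPW}. For matrices, Bal and Uhlmann \cite{BU} recover sufficiently regular coefficients, including lower order terms and up to a gauge, from solutions with suitably chosen boundary values. In several situations $d(d+3)/2$ solutions suffice. In the plane, Bal, Guo and Monard \cite{BGM} use four well-chosen fluxes. For a parabolic equation, Mondal and Nair \cite{MN} use $d^2(d+1)$ time slices and a determinant condition. In the opposite direction, Briane, Milton and Treibergs \cite{BMT} show that $d$ smooth periodic gradient fields with non-vanishing determinant are realized by infinitely many conductivities.

In the present paper we show that the eigenvalue bounds change the answer. We say that a {\it typical} element of a complete metric space has a property if this holds on a dense $G_\delta$ set. Uniqueness always refers to the whole admissible set.
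\begin{enumerate}
\item[(a)] {\it Typical attainable data, in the $H^1$-metric, determine the matrix if and only if $2N\ge d$.} At such data the problem is well-posed, even for perturbations which are only small in $L^2$. For $2N<d$ no data determine the matrix (Theorem \ref{thm:data}).
\item[(b)] For a typical admissible matrix, in the $L^2$-metric, the data determine all fluxes $Q\nabla u_i$, whatever $N$ is. They determine the matrix if and only if $N\ge d$ (Theorem \ref{thm:matrices}).
\item[(c)] Consider polycrystals, that is, fields of rotated copies of one matrix, with eigenvalues $\qu$ and $\ql$ of multiplicities $k$ and $d-k$, $0<k<d$. A typical polycrystal equals $Q^\dag$ if and only if $N\ge k$. It is the only solution if and only if $N\ge\max(k,d-k)$ (Theorem \ref{thm:matrices}).
\end{enumerate}
In particular, the method of \cite{HQ}, with its single observation, recovers a typical polycrystal with $k=1$ in every dimension. For the data in (a) it converges without regularization.

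The main step is Theorem \ref{thm:flux}. Any admissible matrix can be changed on a set of arbitrarily small measure so that one state determines its flux throughout $\Omega$. The set consists of thin slabs in which the flux is as large, in a certain direction, as the bounds allow.

Our results complement those for smooth coefficients quoted above, which do not use the values of the bounds. They concern category, not probability, and they depend on the bounds being attained. In \S\ref{sec:examples} we show, for $N=1$, that the exceptional set contains every matrix which stays uniformly away from the bounds. We also give an explicit planar matrix which is recovered from one observation at a H\"older rate.

Several ideas come from elsewhere. Lemma \ref{lem:krein} is the matrix case of Krein's theorem on extremal self-adjoint extensions \cite{Krein}, and the ball in Lemma \ref{lem:ball} is familiar from homogenization \cite{Tartar}. That typical elements are extremal is the principle of the Baire category method for differential inclusions \cite{Cellina,DM}. That extremality improves weak to strong convergence goes back to \cite{Visintin}. Our use of a test function to certify uniqueness is analogous to the theory of uniquely extremal quasiconformal maps \cite{BLMM}. For uniqueness in finite underdetermined systems with box constraints, see \cite{DT}.

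Section \ref{sec:setting} contains the setting and some tools. Fluxes, typical matrices and typical data are treated in Sections \ref{sec:flux}, \ref{sec:matrices} and \ref{sec:data}. In Section \ref{sec:conv} we draw the consequences for the convex energy functional method, and Section \ref{sec:examples} contains the examples.

\section{Problem setting and preliminaries}\label{sec:setting}

\subsection{Notations}

We write $\mathcal{S}_d$ for the symmetric $d\times d$-matrices, with the product $A\cdot B=\trace(AB)$, the corresponding norm $|A|$ and the order $\preceq$ of quadratic forms. We put
$$\cK:=\{A\in\mathcal{S}_d~|~\ql I\preceq A\preceq\qu I\},\qquad c:=\frac{\qu+\ql}{2},\qquad r:=\frac{\qu-\ql}{2}.$$
A matrix is {\it extreme} if it has no eigenvalues other than $\ql$ and $\qu$, that is, if it equals $\ql I+2r\pi$ for an orthogonal projection $\pi$. For $u=(u_1,\dots,u_N)$ we denote by $\nabla u$ the $d\times N$-matrix with columns $\nabla u_i$. Further, $t^+:=\max(t,0)$. All pointwise choices of vectors and matrices below are subject to semialgebraic conditions, and we make them measurably.

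\subsection{Direct and inverse problems}

The admissible set $\Qad$ consists of the measurable maps $Q:\Omega\to\cK$. Let $\cU(Q)\in H^1_0(\Omega)^N$ be the weak solution of \eqref{pde}--\eqref{bc}. The set of attainable data and the solution sets are
$$\cR:=\cU(\Qad),\qquad \cI(u):=\{Q\in\Qad~|~\cU(Q)=u\}.$$
We give $\Qad$ the $L^2$-metric and $\cR$ the $H^1$-metric. The energy estimate
\begin{equation}\label{energy}
\|\cU(Q')-\cU(Q)\|_{H^1}\le C\big\|\divv\big((Q'-Q)\nabla\cU(Q)\big)\big\|_{H^{-1}}
\end{equation}
and dominated convergence show that $\cU$ is continuous. Passing to the limit in the weak formulation, we also see that
\begin{equation}\label{closed}
Q_n\in\cI(u_n),\quad u_n\to u\mbox{ in }H^1,\quad Q_n\rightharpoonup^*Q\mbox{ in }L^\infty\quad\Longrightarrow\quad Q\in\cI(u).
\end{equation}
Hence $\cR$ is complete. For $u\in\cR$ the set $\cI(u)$ is convex and weak$^*$ compact, and has a unique element $Q^\dag$ of least $L^2$-norm.

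\begin{definition}
A {\it material set} is a closed set $\cM\subset\cK$ which is invariant under orthogonal conjugation and contains a matrix $A_0$ having both $\ql$ and $\qu$ among its eigenvalues. By $\QM\subset\Qad$ we denote the complete metric space of fields with values in $\cM$.
\end{definition}

Examples are $\cK$ itself and the conjugacy class of a single $A_0$. We call a field {\it piecewise constant} if it is constant on the intersection of $\Omega$ with each cube of some uniform grid. In that case $\Omega'$ denotes $\Omega$ without the grid hyperplanes. Piecewise constant fields with values in $\cM$ are dense in $\QM$.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:krein}
For $A\in\cK$ and $P\in\R^{d\times N}$ there are $A_-,A_+\in\cK$ such that
\begin{equation}\label{interval}
\{B\in\cK~|~BP=AP\}=\{B\in\mathcal{S}_d~|~A_-\preceq B\preceq A_+\}.
\end{equation}
They satisfy
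\begin{equation}\label{ranks}
\begin{split}
\rank(A-A_-)&=\rank(A-\ql I)-\rank\big((A-\ql I)P\big),\\
\rank(A_+-A)&=\rank(\qu I-A)-\rank\big((\qu I-A)P\big).
\end{split}
\end{equation}
Let $\pi_0$ be the orthogonal projection onto the space of vectors orthogonal to all columns of $P$ and $AP$. Then $A_+-A_-\succeq2r\pi_0$, with equality if $A$ is extreme.
\end{lemma}

\begin{proof}
For $M\succeq0$ let $\pi$ be the orthogonal projection onto the range of $M^{1/2}P$, and put
$$M_P:=M^{1/2}\pi M^{1/2}=MP\,(P^TMP)^{\#}(MP)^T,$$
where $\#$ denotes the pseudoinverse. Then $0\preceq M_P\preceq M$, $M_PP=MP$ and $\rank(M-M_P)=\rank M-\rank(MP)$. Define
$$A_-:=\ql I+(A-\ql I)_P,\qquad A_+:=\qu I-(\qu I-A)_P.$$
These matrices lie in $\cK$, satisfy \eqref{ranks} and depend only on $P$ and $AP$. If $B\in\cK$ and $BP=AP$, we therefore have $A_-=B_-\preceq B\preceq B_+=A_+$. Conversely, $A_-\preceq B\preceq A_+$ gives $B\in\cK$ and $0\preceq P^T(B-A_-)P\preceq P^T(A_+-A_-)P=0$, so that $BP=A_-P=AP$.

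For $t\in[\ql,\qu]$ the matrix $(I-\pi_0)A(I-\pi_0)+t\pi_0$ belongs to the set \eqref{interval}. Taking $t=\ql$ and $t=\qu$, we get $A_+-A_-\succeq2r\pi_0$. Finally, let $A$ be extreme, and let $\pi_+$ and $\pi_-$ project onto the ranges of $(A-\ql I)P$ and $(\qu I-A)P$. These ranges are orthogonal, $A_-=\ql I+2r\pi_+$, $A_+=\qu I-2r\pi_-$ and
\begin{equation}\label{pi0}
\pi_0=I-\pi_+-\pi_-.
\end{equation}
This gives the equality.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $A_0\in\cK$ have $\ql$ and $\qu$ among its eigenvalues, and let $p,\nu\in\R^d$ with $|\nu|=1$. Then $Ap=cp+r|p|\nu$ for some orthogonal conjugate $A$ of $A_0$. The set $\{Bp~|~B\in\cK\}$ is the closed ball with centre $cp$ and radius $r|p|$. For $B\in\cK$ the vector $\tau:=Bp-cp-r|p|\nu$ satisfies
\begin{equation}\label{ball}
|\tau|^2\le-2r|p|\,\tau\cdot\nu.
\end{equation}
In particular $\tau\cdot\nu\le0$, with equality only if $\tau=0$.
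\end{lemma}

\begin{proof}
The vectors $p_\pm:=(p\pm|p|\nu)/2$ are orthogonal and have sum $p$. Choose $A$ with $Ap_+=\qu p_+$ and $Ap_-=\ql p_-$. Then $Ap=cp+r|p|\nu$. Since $\nu$ is arbitrary and $\cK$ is convex, the ball is contained in $\cK p$. On the other hand, $|(B-cI)p|\le r|p|$ for $B\in\cK$. Squaring this inequality gives \eqref{ball}.
\end{proof}

If $Q_n$ H-converges to $Q$, then $\cU(Q_n)\rightharpoonup\cU(Q)$ in $H^1$ and $Q_n\nabla\cU(Q_n)\rightharpoonup Q\nabla\cU(Q)$ in $L^2$. We need the compactness theorem and the lamination formula.

\begin{lemma}[\cite{MT,Tartar}]\label{lem:H}
(i) Every sequence in $\Qad$ has a subsequence which H-converges to an element of $\Qad$.

(ii) Let $Q\in\Qad$ equal a constant $A$ on a cube $D\Subset\Omega$. Let $B\in\cK$, $H:=B-A$, $|\xi|=1$ and $0<\theta<1$. Put $Q_j(x):=B$ if $x\in D$ and the fractional part of $jx\cdot\xi$ is less than $\theta$, and $Q_j(x):=Q(x)$ otherwise. Then $Q_j$ H-converges to
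\begin{equation}\label{laminate}
Q^\theta:=Q+\Big(\theta H-\theta(1-\theta)\frac{H\xi(H\xi)^T}{(\theta A+(1-\theta)B)\xi\cdot\xi}\Big)1_D.
\end{equation}
\end{lemma}

\section{Identification of the flux}\label{sec:flux}

Let $\Qb\in\Qad$ and $\ub=\cU(\Qb)$. Lemma \ref{lem:krein}, applied with $A=\Qb(x)$ and $P=\nabla\ub(x)$, yields two fields $Q_-\preceq\Qb\preceq Q_+$. They have the same flux as $\Qb$, so both belong to $\cI(\ub)$.

We say that $\ub$ {\it determines the flux} if $Q\nabla\ub$ is the same for all $Q\in\cI(\ub)$. In this case
\begin{equation}\label{solset}
\cI(\ub)=\{Q\in\Qad~|~Q_-\preceq Q\preceq Q_+\mbox{ a.e.}\}\quad\mbox{and}\quad Q^\dag=Q_-,
\end{equation}
by \eqref{interval} and because $0\preceq A\preceq B$ implies $|A|\le|B|$.

\begin{theorem}\label{thm:flux}
Let $N=1$, and let $A_0\in\cK$ have $\ql$ and $\qu$ among its eigenvalues. For each $\varepsilon>0$ there is an open set $T\subset\Omega$ with $|T|<\varepsilon$, depending only on $\Omega$ and $\varepsilon$, with the following property. For every $Q_0\in\Qad$ there is $\Qb\in\Qad$, equal to $Q_0$ outside $T$ and orthogonally conjugate to $A_0$ on $T$, such that $\cU(\Qb)$ determines the flux.
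\end{theorem}

\begin{proof}
Choose an open dense set $O\subset\R$ of such small measure that
$$T:=\{x\in\Omega~|~x_k\in O\mbox{ for some }k\in\{1,\dots,d\}\}$$
satisfies $|T|<\varepsilon$. The function $w:=\dist(\cdot,\R^d\setminus T)$ belongs to $H^1_0(\Omega)$. Almost everywhere, $|\nabla w|=1$ in $T$ and $\nabla w=0$ outside $T$. Put
$$F(x,p):=\begin{cases}r|p|\nabla w(x)&\mbox{if }x\in T,\\ (Q_0(x)-cI)p&\mbox{if }x\notin T.\end{cases}$$
This map is $r$-Lipschitz in $p$, and $r<c$. By the contraction principle in $H^1_0(\Omega)$, the equation
\begin{equation}\label{nonlinear}
-\divv\big(c\nabla\ub+F(x,\nabla\ub)\big)=f_1
\end{equation}
has a unique weak solution $\ub\in H^1_0(\Omega)$. Let $\Qb:=Q_0$ outside $T$. On $T$ use Lemma \ref{lem:ball} to choose $\Qb(x)$ conjugate to $A_0$ with $\Qb\nabla\ub=c\nabla\ub+r|\nabla\ub|\nabla w$. Then $\cU(\Qb)=\ub$.

Let $Q\in\cI(\ub)$. The field $\tau:=(Q-\Qb)\nabla\ub\in L^2(\Omega)^d$ is divergence free, so
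$$\int_T\tau\cdot\nabla w=\int_\Omega\tau\cdot\nabla w=0.$$
By Lemma \ref{lem:ball}, the integrand is non-positive on $T$ and vanishes only where $\tau=0$. Hence $\tau=0$ a.e.\ in $T$.

Now fix $k$ and $\varphi\in C_c^\infty(\Omega)$, and let $m(t):=\int_{\{x_k=t\}}\varphi\tau_k$. Testing $\divv\tau=0$ with $\varphi(x)\zeta(x_k)$, $\zeta\in C_c^\infty(\R)$, we find that
$$m'(t)=\int_{\{x_k=t\}}\tau\cdot\nabla\varphi$$
in the sense of distributions. Thus $m\in W^{1,1}(\R)$. Its continuous representative vanishes on the dense set $O$, and so everywhere. Therefore $\int_\Omega\varphi\tau_k=0$ for all $\varphi$ and $k$, that is, $\tau=0$.
\end{proof}

We return to arbitrary $N$. We shall repeatedly use that the zero set of a non-negative upper semicontinuous function is a $G_\delta$ set.

\begin{lemma}\label{lem:gdelta}
The set $\mathcal{F}$ of data which determine the flux is a $G_\delta$ subset of $\cR$. For every material set $\cM$, a typical $\Qb\in\QM$ satisfies $\cU(\Qb)\in\mathcal{F}$.
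\end{lemma}

\begin{proof}
For $1\le i\le N$ and $\phi\in L^2(\Omega)^d$ consider the non-negative function
$$u\mapsto\max_{Q,Q'\in\cI(u)}\int_\Omega(Q-Q')\nabla u_i\cdot\phi.$$
It is upper semicontinuous on $\cR$, by \eqref{closed} and weak$^*$ compactness. Let $\mathcal{F}_i$ be the intersection of its zero sets over a countable dense family of $\phi$. This is a $G_\delta$ set, and $\mathcal{F}=\bigcap_i\mathcal{F}_i$. As $\cU$ is continuous, $\QM\cap\cU^{-1}(\mathcal{F}_i)$ is a $G_\delta$ subset of $\QM$. It is dense by Theorem \ref{thm:flux}, applied to the single source $f_i$. Baire's theorem completes the proof.
\end{proof}

\section{Typical matrices}\label{sec:matrices}

\begin{theorem}\label{thm:matrices}
Let $\cM$ be a material set. For a typical $\Qb\in\QM$ the data $\ub=\cU(\Qb)$ determine the flux, so that \eqref{solset} holds, and a.e.\ in $\Omega$
\begin{equation}\label{generic-ranks}
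\begin{split}
\rank(\Qb-Q_-)&=\big(\rank(\Qb-\ql I)-N\big)^+,\\
\rank(Q_+-\Qb)&=\big(\rank(\qu I-\Qb)-N\big)^+.
\end{split}
\end{equation}
In particular, for such $\Qb$,
\begin{enumerate}
\item[(i)] $Q^\dag=\Qb$ if and only if $\rank(\Qb-\ql I)\le N$ a.e.;
\item[(ii)] $\cI(\ub)=\{\Qb\}$ if and only if $\rank(\Qb-\ql I)\le N$ and $\rank(\qu I-\Qb)\le N$ a.e.
\end{enumerate}
The ``only if'' parts hold for every $\Qb\in\Qad$.
\end{theorem}

Statement (c) of the introduction is the case where $\cM$ is one conjugacy class. Statement (b) is the case $\cM=\cK$, because for $N<d$ the condition in (i) defines a closed nowhere dense subset of $\Qad$. Another material set is
$$\cM=\{\ql I+t\,nn^T~|~0\le t\le2r,\ |n|=1\},$$
which describes fibres of unknown strength and direction in a known background. Here $Q^\dag=\Qb$ typically holds with one observation.

For the proof we must show that the gradients are typically in general position relative to the eigenspaces of the matrix. We start with two lemmas. If $Q$ is piecewise constant and $x\in\Omega'$, let $G(x,\cdot)$ be the Green function of $-\divv(Q\nabla\,\cdot\,)$ with pole $x$. It is obtained by cutting off the fundamental solution for the constant matrix $Q(x)$ and adding a correction in $H^1_0(\Omega)$. Off the pole it depends smoothly on $x\in\Omega'$.

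\begin{lemma}\label{lem:dipole}
Let $Q\in\Qad$ be piecewise constant, $x\in\Omega'$ and $\mu\in\R^d\setminus\{0\}$. Then $g:=\mu\cdot\nabla_xG(x,\cdot)$ satisfies $\nabla g\ne0$ a.e.\ in $\Omega$.
\end{lemma}

\begin{proof}
The function $g$ solves $\divv(Q\nabla g)=0$ in $\Omega\setminus\{x\}$, is real analytic in $\Omega'\setminus\{x\}$ and is unbounded near $x$. If $\nabla g$ vanishes on a set of positive measure, then $g$ is constant on a component of $\Omega'\setminus\{x\}$.

Consider a ball in $\Omega\setminus\{x\}$ which is cut by exactly one grid hyperplane, and suppose that $g$ is constant on one side. Then $g$ solves, in the whole ball, the equation with the constant matrix of the other side. So it is analytic, and thus constant, in the ball. Removing $x$ and the $(d-2)$-dimensional faces of the grid does not disconnect $\Omega$. Hence $g$ is constant, a contradiction.
\end{proof}

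For $A\in\cK$, $R\in SO(d)$ and $|\xi|=1$ we put $B:=RA_0R^T$, $H:=B-A$ and
$$M(A,R,\xi):=H-\frac{H\xi(H\xi)^T}{B\xi\cdot\xi}.$$
On $D$, this is the derivative of \eqref{laminate} at $\theta=0$.

\begin{lemma}\label{lem:polar}
If $A\in\cK$ and $p,p'\in\R^d\setminus\{0\}$, then $M(A,R,\xi)p\cdot p'\ne0$ for almost all $(R,\xi)\in SO(d)\times S^{d-1}$.
\end{lemma}

\begin{proof}
The expression is analytic on a connected manifold, so it suffices to show that it does not vanish identically. As $R$ varies, $Bp$ takes both values $\ql p$ and $\qu p$. Hence the analytic map $R\mapsto Hp$ is non-zero almost everywhere, and so is $R\mapsto Hp'$. Fix $R$ with $Hp\ne0$ and $Hp'\ne0$. If the expression vanished for all $\xi$, we would have
$$(Hp\cdot p')(B\xi\cdot\xi)=(Hp\cdot\xi)(Hp'\cdot\xi)\quad\mbox{for all }\xi\in\R^d.$$
Taking $\xi\ne0$ orthogonal to $Hp$ gives $Hp\cdot p'=0$. Then the product of two non-zero linear forms vanishes identically, which is impossible.
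\end{proof}

\begin{proposition}\label{prop:position}
Let $\cM$ be a material set and $q\in\{\ql,\qu\}$. For a typical $Q\in\QM$,
$$\rank\big((Q-qI)\nabla\cU(Q)\big)=\min\big(N,\rank(Q-qI)\big)\quad\mbox{a.e. in }\Omega.$$
\end{proposition}

\begin{proof}
Let $\Phi(Q)$ and $\Psi(Q)$ be the integrals over $\Omega$ of the left and right hand sides. The left hand side never exceeds the right, so we have to show that typically $\Phi=\Psi$. Both functionals are lower semicontinuous on $\QM$, by the continuity of $\cU$, the lower semicontinuity of the rank and Fatou's lemma.

We shall find $\kappa>0$ such that every piecewise constant $Q\in\QM$ is the limit of a sequence $Q_n\in\QM$ with
\begin{equation}\label{gain}
\liminf_n\Phi(Q_n)\ge\Phi(Q)+\kappa\big(\Psi(Q)-\Phi(Q)\big).
\end{equation}
This suffices. Indeed, by Baire's theorem the semicontinuous function $\Phi$ is continuous at a typical $Q$. Approximating such a $Q$ by piecewise constant fields and applying \eqref{gain} to these, we obtain $\Phi(Q)\ge\Phi(Q)+\kappa(\Psi(Q)-\Phi(Q))$.

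So let $Q$ be piecewise constant, $u:=\cU(Q)$ and $L:=Q-qI$.

{\it Step 1.} Since the sources are linearly independent, there are $\varphi_j\in C_c^\infty(\Omega)$ with $\int_\Omega f_i\varphi_j=\delta_{ij}$. Write $\varphi=(\varphi_1,\dots,\varphi_N)$. For each unit vector $\lambda\in\R^N$,
$$1=\int_\Omega Q(\nabla u\,\lambda)\cdot(\nabla\varphi\,\lambda)\le C\,|\{\nabla u\,\lambda\ne0\}|^{1/2}.$$
Thus there is $\kappa_0>0$, independent of $Q$ and $\lambda$, such that
\begin{equation}\label{support}
|\{y\in\Omega~|~\nabla u(y)\lambda\ne0\}|\ge\kappa_0|\Omega|.
\end{equation}

{\it Step 2.} Let $E\subset\Omega'$ be the set where $\rank(L\nabla u)<\min(N,\rank L)$. Then $d\,|E|\ge\Psi(Q)-\Phi(Q)$. For $x\in E$ choose a unit vector $\lambda(x)\in\R^N$ and a vector $\eta(x)\in\R^d$ such that, at $x$,
\begin{equation}\label{kernel}
L\nabla u\,\lambda=0,\qquad\eta^TL\nabla u=0,\qquad\mu:=L\eta\ne0.
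\end{equation}
Put $g_x:=\mu(x)\cdot\nabla_xG(x,\cdot)$ and
$$S(x;y,R,\xi):=M(Q(y),R,\xi)\,\nabla u(y)\lambda(x)\cdot\nabla g_x(y).$$
Fix $x\in E$. By \eqref{support} and Lemmas \ref{lem:dipole} and \ref{lem:polar}, we have $S\ne0$ on a subset of $\Omega\times SO(d)\times S^{d-1}$ of normalized measure at least $\kappa_0$. Fubini's theorem now provides one triple $(y,R,\xi)$, with $y\in\Omega'$ a Lebesgue point of $\nabla u$, such that
$$|\{x\in E~|~S(x;y,R,\xi)\ne0\}|\ge\kappa_0|E|.$$
We fix this triple and write $M:=M(Q(y),R,\xi)$. For a cube $D\Subset\Omega'$ centred at $y$ let
$$E_D:=\Big\{x\in E\setminus\overline{D}~\Big|~\int_DM\nabla u(z)\lambda(x)\cdot\nabla g_x(z)\,dz\ne0\Big\}.$$
For $x\ne y$ the integral divided by $|D|$ tends to $S(x;y,R,\xi)$ as $D$ shrinks. Hence
\begin{equation}\label{ED}
\liminf_{|D|\to0}|E_D|\ge\kappa_0|E|.
\end{equation}

{\it Step 3.} Fix $D$. Let $Q^\theta$ be given by \eqref{laminate} with $A=Q(y)$ and $B=RA_0R^T$, and let $u^\theta:=\cU(Q^\theta)$. As $\theta\to0$, the quotient $(u^\theta-u)/\theta$ converges in $H^1_0(\Omega)^N$ to the solution $v$ of $-\divv(Q\nabla v_i)=\divv(1_DM\nabla u_i)$. Along a sequence $\theta\to0$ we therefore have
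$$\nabla u^\theta(x)=\nabla u(x)+\theta\nabla v(x)+o(\theta)\quad\mbox{for a.e. }x.$$
For $x\in E_D$, Green's representation formula gives
$$\eta(x)^TL(x)\nabla v(x)\lambda(x)=-\int_DM\nabla u(z)\lambda(x)\cdot\nabla g_x(z)\,dz\ne0.$$
At such a point choose matrices $X,Y$ with $\rank(L\nabla u)$ columns for which $X^TL\nabla u\,Y$ is invertible. They are empty if the rank is zero. By \eqref{kernel},
$$\det\big((X,\eta)^TL\nabla u^\theta\,(Y,\lambda)\big)=\theta\,\det(X^TL\nabla u\,Y)\;\eta^TL\nabla v\,\lambda+o(\theta).$$
So $\rank(L\nabla u^\theta)>\rank(L\nabla u)$ eventually along the sequence, at almost every point of $E_D$. By Fatou's lemma we can fix $\theta$ with
\begin{equation}\label{outside}
\int_{\Omega\setminus D}\rank(L\nabla u^\theta)>\int_{\Omega\setminus D}\rank(L\nabla u)+|E_D|-|D|.
\end{equation}

{\it Step 4.} The laminates $Q_j$ of Lemma \ref{lem:H} belong to $\QM$ and equal $Q$ outside $D$. The differences $\cU(Q_j)-u^\theta$ tend to zero in $L^2$ and solve the homogeneous equation in $\Omega\setminus\overline{D}$. By Caccioppoli's inequality their gradients tend to zero in $L^2_{loc}(\Omega\setminus\overline{D})$. By Fatou's lemma again, \eqref{outside} holds with $\cU(Q_j)$ in place of $u^\theta$ for some $j$. For this $j$,
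$$\Phi(Q_j)\ge\Phi(Q)+|E_D|-(d+1)|D|.$$
Letting $D$ shrink and using \eqref{ED}, we obtain \eqref{gain} with $\kappa=\kappa_0/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrices}]
A typical $\Qb$ satisfies the conclusions of Lemma \ref{lem:gdelta} and of Proposition \ref{prop:position} for both values of $q$. Then \eqref{generic-ranks} follows from \eqref{ranks}, and (i) and (ii) follow from \eqref{solset}.

For an arbitrary $\Qb\in\Qad$ we still have $Q_\pm\in\cI(\ub)$ and $|Q_-|\le|\Qb|$. Thus $Q^\dag=\Qb$ forces $Q_-=\Qb$, and $\cI(\ub)=\{\Qb\}$ forces $Q_-=\Qb=Q_+$. Since $\nabla\ub$ has $N$ columns, \eqref{ranks} gives the rank conditions.
\end{proof}

\section{Typical data}\label{sec:data}

We now come to our main result.

\begin{theorem}\label{thm:data}
(i) Let $2N\ge d$. For a typical $\ub\in\cR$ the set $\cI(\ub)$ consists of one matrix $\Qb$. This matrix is extreme a.e., and for every sequence $(Q_n)_n$ in $\Qad$
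\begin{equation}\label{wellposed}
\|\cU(Q_n)-\ub\|_{L^2}\to0\quad\Longrightarrow\quad\|Q_n-\Qb\|_{L^2}\to0.
\end{equation}

(ii) Let $2N<d$. Then $\cI(\ub)$ is infinite for every $\ub\in\cR$. A typical $\ub\in\cR$ determines the flux, and in \eqref{solset} the matrix $(Q_+-Q_-)/(2r)$ is a.e.\ an orthogonal projection of rank $d-2N$.
\end{theorem}

For $d=3$ and $N=1$, typical data thus leave exactly one scalar function undetermined. The thresholds in Theorems \ref{thm:matrices} and \ref{thm:data} differ because $\cU$ does not preserve category. The matrices occurring in (i) form a nowhere dense subset of $\Qad$.

Let $\cM_N$ be the set of extreme matrices $\ql I+2r\pi$ with
\begin{equation}\label{MN}
\min(N,d-N)\le\rank\pi\le\max(N,d-N).
\end{equation}
It is a material set, since the rank $\lfloor d/2\rfloor$ is allowed. The proof of the theorem rests on the following approximation in the strong topology.

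\begin{lemma}\label{lem:dense}
The set $\cU(\mathcal{Q}_{\cM_N})$ is dense in $\cR$.
\end{lemma}

\begin{proof}
It is enough to approximate $\cU(Q)$ for piecewise constant $Q$. On each cube of the grid write $Q=\sum_kq_ke_ke_k^T$ with an orthonormal basis $e_1,\dots,e_d$, and put $e_{d+1}:=e_1$. Let $\chi_k:\R\to\{\ql,\qu\}$ be periodic with mean $q_k$, and define on this cube
$$Q_j(x):=\sum_{k=1}^d\chi_k(jx\cdot e_{k+1})\,e_ke_k^T.$$
Since $e_{k+1}\perp e_k$, for $\phi\in C_c^\infty(\Omega')^d$ we have on each cube
$$\divv\big((Q_j-Q)\phi\big)=\sum_{k=1}^d\big(\chi_k(jx\cdot e_{k+1})-q_k\big)\,\partial_{e_k}(\phi\cdot e_k).$$
This tends to zero weakly in $L^2(\Omega)$, hence strongly in $H^{-1}(\Omega)$. Such $\phi$ are dense in $L^2(\Omega)^d$, so \eqref{energy} shows that $\cU(Q_j)\to\cU(Q)$ in $H^1$.

The fields $Q_j$ are extreme, and it remains to adjust their rank. At a given point write $Q_j=\ql I+2r\pi$ and $P=\nabla\cU(Q_j)$. The ranges $V_+$ of $\pi P$ and $V_-$ of $(I-\pi)P$ are orthogonal, and each has dimension at most $N$. Every orthogonal projection $\pi'$ whose range lies between $V_+$ and $V_-^\perp$ satisfies $\pi'P=\pi P$. Its rank can be any integer from $\dim V_+\le N$ to $d-\dim V_-\ge d-N$, and one of these integers satisfies \eqref{MN}. Replacing $\pi$ by $\pi'$ changes neither the flux nor the state.
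\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:data}]
Let $\mathcal{D}$ be the set of states of those $\Qb\in\mathcal{Q}_{\cM_N}$ for which the conclusions of Lemma \ref{lem:gdelta} and Proposition \ref{prop:position} hold. By Lemma \ref{lem:dense} and the continuity of $\cU$, it is dense in $\cR$. For such a matrix let $k:=\rank(\Qb-\ql I)$. Lemma \ref{lem:krein} gives $Q_+-Q_-=2r\pi_0$, and by \eqref{pi0} and \eqref{MN},
\begin{equation}\label{onD}
\rank\pi_0=d-\min(N,k)-\min(N,d-k)=(d-2N)^+\quad\mbox{a.e.}
\end{equation}

(i) First let $\ub=\cU(\Qb)\in\mathcal{D}$. By \eqref{solset} and \eqref{onD}, $\cI(\ub)=\{\Qb\}$. We prove \eqref{wellposed}. Suppose that $u_n:=\cU(Q_n)\to\ub$ in $L^2$. Every H-limit of a subsequence of $(Q_n)_n$ lies in $\cI(\ub)$. By Lemma \ref{lem:H}, therefore, $\nabla u_n\rightharpoonup\nabla\ub$ and $Q_n\nabla u_n\rightharpoonup\Qb\nabla\ub$ in $L^2$. Now $A^2+\ql\qu I\preceq2cA$ for $A\in\cK$, with equality for extreme $A$. Hence
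\begin{align*}
\|Q_n\nabla u_n\|^2_{L^2}+\ql\qu\|\nabla u_n\|^2_{L^2}&\le2c\sum_i\int_\Omega f_iu_{n,i}\\
&\to2c\sum_i\int_\Omega f_i\ub_i=\|\Qb\nabla\ub\|^2_{L^2}+\ql\qu\|\nabla\ub\|^2_{L^2}.
\end{align*}
So both weak convergences are strong, and \eqref{closed} yields $Q_n\rightharpoonup^*\Qb$. Since
\begin{equation}\label{extreme}
|Q_n-cI|^2\le d\,r^2=|\Qb-cI|^2\quad\mbox{a.e.},
\end{equation}
this convergence is strong in $L^2$.

For general $u\in\cR$ put
$$\beta(u):=\lim_{\varepsilon\to0}\diam_{L^2}\{Q\in\Qad~|~\|\cU(Q)-u\|_{L^2}<\varepsilon\}.$$
This function is upper semicontinuous, and we have just shown that it vanishes on $\mathcal{D}$. So it vanishes at a typical $\ub$. There $\cI(\ub)$ is a single point $\Qb$ and \eqref{wellposed} holds. By Lemma \ref{lem:dense} and \eqref{wellposed}, $\Qb$ is an $L^2$-limit of extreme fields, and so is extreme.

(ii) The function
$$\Delta(u):=\max_{Q,Q'\in\cI(u)}\int_\Omega\trace(Q-Q')$$
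is upper semicontinuous on $\cR$ by \eqref{closed}. The projection $\pi_0$ in Lemma \ref{lem:krein} always has rank at least $d-2N$. For every $\ub=\cU(\Qb)$ we thus have
\begin{equation}\label{Delta}
\Delta(\ub)\ge\int_\Omega\trace(Q_+-Q_-)\ge2r\int_\Omega\rank\pi_0\ge2r(d-2N)|\Omega|>0,
\end{equation}
and the convex set $\cI(\ub)$ is infinite. On $\mathcal{D}$ we have $\Delta=2r(d-2N)|\Omega|$, by \eqref{solset} and \eqref{onD}. Moreover, $\mathcal{D}$ is contained in the $G_\delta$ set $\mathcal{F}$. A typical $\ub$ therefore belongs to $\mathcal{F}$ and gives equality in the first three inequalities of \eqref{Delta}. As $Q_+-Q_-\succeq2r\pi_0$, this means that $Q_+-Q_-=2r\pi_0$ and $\rank\pi_0=d-2N$ a.e.
\end{proof}

\section{Convergence and convergence rates}\label{sec:conv}

We use the discrete method of \cite{HQ}, summed over the observations. Let $\mathcal{V}^1_h\subset H^1_0(\Omega)$ be finite dimensional spaces, and let $\Pi_h:H^1_0(\Omega)\to\mathcal{V}^1_h$ be uniformly bounded linear maps such that
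$$\gamma_h(\varphi):=\|\varphi-\Pi_h\varphi\|_{H^1}\to0\quad\mbox{as }h\to0,\quad\mbox{for all }\varphi\in H^1_0(\Omega).$$
On a polyhedral domain one may take linear elements on regular meshes and Cl\'ement's operator. Let $\cU_h(Q)$ be the Galerkin solution of \eqref{pde}--\eqref{bc}. Let $\ub=\cU(\Qb)$, and let $z^\delta\in H^1_0(\Omega)^N$ satisfy $\|z^\delta-\ub\|_{H^1}\le\delta$. For $\rho\ge0$ we denote by $Q_h$ any minimizer over $\Qad$ of the convex functional
$$\sum_{i=1}^N\int_\Omega Q\nabla\big(\cU_h(Q)_i-\Pi_hz^\delta_i\big)\cdot\nabla\big(\cU_h(Q)_i-\Pi_hz_i^\delta\big)+\rho\|Q\|^2_{L^2},$$
and put $u_h:=\cU_h(Q_h)$. Minimizers exist because the first term is weak$^*$ continuous. By C\'ea's lemma, this term is at most $C(\delta+\gamma_h(\ub))^2$ at $Q^\dag$. Comparing $Q_h$ with $Q^\dag$, we get
\begin{align}
\|u_h-\ub\|_{H^1}&\le C\big(\delta+\gamma_h(\ub)+\sqrt\rho\,\big),\label{state}\\
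\rho\|Q_h\|^2_{L^2}&\le\rho\|Q^\dag\|^2_{L^2}+C\big(\delta+\gamma_h(\ub)\big)^2.\label{norm}
\end{align}
Here and below $C$ does not depend on $h$, $\delta$ and $\rho$.

\begin{theorem}\label{thm:conv}
Let $h$, $\delta$ and $\rho$ tend to zero.

(i) Let $\Qb$ be typical in $\QM$ for a material set $\cM$, let $\rho>0$ and assume that $(\delta+\gamma_h(\ub))^2/\rho\to0$. Then $Q_h\nabla u_h\to\Qb\nabla\ub$ in $L^2(\Omega)$, and $Q_h\to\Qb$ in $L^2$ on the set where $\rank(\Qb-\ql I)\le N$.

(ii) Assume that $\cI(\ub)=\{\Qb\}$ with $\Qb$ extreme a.e., as is the case for typical data if $2N\ge d$. Then $Q_h\to\Qb$ in $L^2(\Omega)$. No relation between $h$, $\delta$ and $\rho$ is needed, and $\rho=0$ is allowed.
\end{theorem}

\begin{proof}
By \eqref{state}, $u_h\to\ub$ in $H^1$. Testing the discrete equations with $\Pi_h\varphi$, we see that every weak$^*$ cluster point of $(Q_h)$ lies in $\cI(\ub)$. In case (i), \eqref{norm} then gives $Q_h\to Q^\dag$ in $L^2$, which for $N=1$ is the convergence theorem of \cite{HQ}. The assertion follows from Theorem \ref{thm:matrices}. In case (ii) we have $Q_h\rightharpoonup^*\Qb$, and the convergence is strong by \eqref{extreme}.
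\end{proof}

The category argument gives no rate. For one observation we obtain rates by taking $T=\Omega$ in the construction of Section \ref{sec:flux}.

\begin{theorem}\label{thm:rates}
Let $N=1$. Assume that there is $w\in H^1_0(\Omega)$ with $\nabla w\ne0$ a.e.\ and
\begin{equation}\label{certificate}
\Qb\nabla\ub=c\nabla\ub+r|\nabla\ub|\frac{\nabla w}{|\nabla w|}\quad\mbox{a.e. in }\Omega,
\end{equation}
and that $\varepsilon:=\delta+\sqrt\rho+\gamma_h(\ub)+\gamma_h(w)\le1$.
\begin{enumerate}
\item[(i)] If $|\nabla w|\ge1$ a.e., then $\|Q_h\nabla u_h-\Qb\nabla\ub\|_{L^{4/3}}\le C\varepsilon^{1/2}$. The data for which such a function $w$ exists are dense in $\cR$.
\item[(ii)] If $d=2$ and $\omega:=|\nabla\ub||\nabla w|-|\nabla\ub\cdot\nabla w|$, then $\int_\Omega\omega\,|Q_h-\Qb|^2\le C\varepsilon$. If $\omega>0$ a.e., then $\cI(\ub)=\{\Qb\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
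Put $p:=\nabla\ub$, $\nu:=\nabla w/|\nabla w|$ and $\tau:=(Q_h-\Qb)p$. Galerkin orthogonality and \eqref{state} give
\begin{equation}\label{tested}
\begin{split}
-\int_\Omega\tau\cdot\nabla w&=\int_\Omega(\Qb\nabla\ub-Q_h\nabla u_h)\cdot\nabla(w-\Pi_hw)\\
&\quad+\int_\Omega Q_h\nabla(u_h-\ub)\cdot\nabla w\le C\varepsilon.
\end{split}
\end{equation}

(i) By \eqref{ball} and \eqref{tested}, $\int_{\{p\ne0\}}|\tau|^2/|p|\le C\varepsilon$. H\"older's inequality yields
$$\int_\Omega|\tau|^{4/3}\le\Big(\int_{\{p\ne0\}}\frac{|\tau|^2}{|p|}\Big)^{2/3}\Big(\int_\Omega|p|^2\Big)^{1/3}\le C\varepsilon^{2/3}.$$
Together with \eqref{state}, this is the estimate.

For the density it suffices, by Lemma \ref{lem:dense}, to approximate $u=\cU(Q)$ with $Q$ extreme. Then $Q\nabla u=c\nabla u+r|\nabla u|\nu_0$ for a measurable unit field $\nu_0$. Given another unit field $\nu_1$, let $u'$ solve \eqref{nonlinear} with $F(x,p)=r|p|\nu_1(x)$. It belongs to $\cR$ by Lemma \ref{lem:ball}. Subtracting the two equations, we find
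$$(c-r)\|\nabla(u'-u)\|_{L^2}\le r\big\||\nabla u|(\nu_1-\nu_0)\big\|_{L^2}.$$
So it is enough to approximate in measure a piecewise constant unit field $\nu_2$ by fields $\nabla w/|\nabla w|$ with $|\nabla w|\ge1$. With $C_0>\sup_\Omega|x|$ take
$$w_j(x):=\min\big(\nu_2(x)\cdot x+C_0,\ j\dist(x,\R^d\setminus\Omega')\big).$$
Then $w_j\in H^1_0(\Omega)$, $|\nabla w_j|\in\{1,j\}$ a.e., and $|\{\nabla w_j\ne\nu_2\}|\to0$.

(ii) Consider a point where $\omega>0$. The orthogonal vectors $p_\pm=(p\pm|p|\nu)/2$ are non-zero. Let $n_\pm:=p_\pm/|p_\pm|$, $\Sigma:=n_+n_+^T-n_-n_-^T$ and $A:=cI+r\Sigma$. For $B\in\cK$ we have
\begin{align*}
(A-B)p\cdot\nu&=\frac{|p|+p\cdot\nu}{2}(\qu-Bn_+\cdot n_+)+\frac{|p|-p\cdot\nu}{2}(Bn_-\cdot n_--\ql)\\
&\ge\frac{|p|-|p\cdot\nu|}{2}\,(A-B)\cdot\Sigma.
\end{align*}
From $|B-cI|^2\le2r^2$ we also get $|A-B|^2\le2r(A-B)\cdot\Sigma$. Hence
$$\omega\,|A-B|^2\le4r\,(A-B)p\cdot\nabla w.$$
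Since $Ap=\Qb p$, the choice $B=\Qb$ shows that $A=\Qb$. Where $\omega=0$, we still have $(\Qb-B)p\cdot\nabla w\ge0$ by Lemma \ref{lem:ball}. For every $Q\in\Qad$, therefore,
$$\int_\Omega\omega\,|Q-\Qb|^2\le4r\int_\Omega(\Qb-Q)\nabla\ub\cdot\nabla w.$$
The right hand side vanishes for $Q\in\cI(\ub)$, and by \eqref{tested} it is at most $C\varepsilon$ for $Q=Q_h$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $N=1$ and $f:=f_1$.

\subsection{A matrix which is determined by one observation}

We take the domain and the state of the numerical tests in \cite{HQ}:
$$\Omega=(-1,1)^2,\qquad\ub=XY,\qquad X:=1-x_1^2,\quad Y:=1-x_2^2.$$
For $w:=XY^2$ we have $\nabla w=Y(\partial_1\ub,2\partial_2\ub)$. Let $\Qb$ have the eigenvalue $\qu$ along the bisector of $\nabla\ub$ and $\nabla w$, and the eigenvalue $\ql$ in the orthogonal direction. This matrix is analytic in $\Omega\setminus\{0\}$ and satisfies \eqref{certificate}. The flux is a Lipschitz function of $\nabla\ub$, so $f:=-\divv(\Qb\nabla\ub)$ is bounded. Furthermore,
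$$\omega\ge\frac{\det(\nabla\ub,\nabla w)^2}{2|\nabla\ub||\nabla w|}\ge\frac{Y(\partial_1\ub\,\partial_2\ub)^2}{4|\nabla\ub|^2}\ge\frac12\min\big(x_1^2Y^3,\ x_2^2X^2Y\big).$$
By Theorem \ref{thm:rates}, the single function $\ub$ determines all three entries of $\Qb$.

The last inequality also gives $|\{\omega<t\}|\le Ct^{1/3}$, and so $\|Q_h-\Qb\|^2_{L^2}\le C(\varepsilon/t+t^{1/3})$ for all $t>0$. For linear elements, $\gamma_h(\ub)+\gamma_h(w)\le Ch$. With $0\le\rho\le h^2$ and $t=\varepsilon^{3/4}$ we arrive at
$$\|Q_h-\Qb\|_{L^2(\Omega)}\le C(\delta+h)^{1/8}.$$
On compact subsets of $\Omega$ which avoid the coordinate axes, the rate is $(\delta+h)^{1/2}$. We do not claim that these exponents are optimal.

\subsection{Matrices which are not}

The following result shows that the exceptional sets in our theorems are dense when $N=1$. It also shows that on a smooth simply connected planar domain, with a bounded non-negative source, uniqueness requires some irregularity of the matrix.

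\begin{proposition}\label{prop:negative}
(i) If $(\ql+t)I\preceq\Qb\preceq(\qu-t)I$ a.e.\ for some $t>0$, then $\ub=\cU(\Qb)$ does not determine the flux.

(ii) Let $\Omega\subset\R^2$ be smooth and simply connected, and let $0\le f\in L^\infty(\Omega)$. If $\Qb\in\Qad$ is Lipschitz continuous, then $\cI(\ub)\ne\{\Qb\}$.
\end{proposition}

\begin{proof}
Let $J:=e_1e_2^T-e_2e_1^T$, with the standard basis vectors $e_1,e_2$. For $\psi\in H^1(\Omega)$ the field $J\nabla\psi$ is divergence free. By Lemma \ref{lem:ball}, $\Qb\nabla\ub+tJ\nabla\psi$ is the flux of an element of $\cI(\ub)$ whenever
\begin{equation}\label{room}
|(\Qb-cI)\nabla\ub+tJ\nabla\psi|\le r|\nabla\ub|\quad\mbox{a.e.}
\end{equation}

(i) Here \eqref{room} holds with $\psi=\ub$. The field $J\nabla\ub$ does not vanish identically, because $0\ne\ub\in H^1_0(\Omega)$.

(ii) Suppose that $\cI(\ub)=\{\Qb\}$. By the last statement of Theorem \ref{thm:matrices} and by continuity, $\Qb$ has both eigenvalues $\ql$ and $\qu$ at every point of $\overline\Omega$. So the first column of $(\Qb-cI)/r$, regarded as a complex number, is a continuous map $s:\overline\Omega\to S^1$, and it has degree zero on $\partial\Omega$. If the outer normal $n$ were an eigenvector of $\Qb$ along all of $\partial\Omega$, we would have $s=\pm n^2$ there, which has degree two. Hence $\Qb n\cdot Jn\ne0$ at some $x_0\in\partial\Omega$.

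By elliptic regularity and Hopf's lemma, $\ub\in C^1(\overline\Omega)$ and $\nabla\ub(x_0)$ is a non-zero multiple of $n(x_0)$. Put
$$\psi(x):=\big(\varepsilon^2-\dist(x,\partial\Omega)-|x-x_0|^2\big)^+.$$
On the non-empty open set $\{\psi>0\}\subset\Omega$ we have $\nabla\psi=n(x_0)+\mathcal{O}(\varepsilon)$. For small $\varepsilon$ the product $(\Qb-cI)\nabla\ub\cdot J\nabla\psi$ therefore has one sign on this set and is bounded away from zero. Thus \eqref{room} holds for a small $t\ne0$ of the opposite sign, a contradiction.
\end{proof}

\end{document}
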